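\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Approximation Rates for Deep Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Siegel, Hordan, Lawrence, Syed and Dym showed that a permutation invariant function of $n$ points in $[0,1]^d$ can be approximated by a Deep Sets model of latent dimension $2dn+1$, whose depth is governed by the square root of a covering number of the domain. Their argument imports three ReLU constructions: digit extraction, an optimal memorization theorem, and a median network.

We give a short proof that needs none of these and quotes no other result. It hashes histograms to small integers, reads an interpolant off an orbit of the tent map, and takes a maximum over $dn+1$ grids. The hypotheses, the error bound, the latent dimension and the covering radius are unchanged, and both networks are smaller than the ones originally constructed.
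\end{abstract}

\noindent\textbf{Keywords:} Deep Sets, Approximation Rates, ReLU Networks, Memorization, Covering Numbers.

\tableofcontents

\section{Introduction}

Neural networks are dense in the continuous functions on a cube \citep{cybenko}, and for deep ReLU networks the cost of a given accuracy is well understood. For $\alpha$-H\"older functions of $D$ variables, the number of parameters needed for uniform error $\epsilon$ has order $\epsilon^{-D/(2\alpha)}$ \citep{yarotsky}.

When the input is a set of points $x_1,\dots,x_n\in\RR^d$, it is natural to use a model that ignores their order. The standard choice is Deep Sets \citep{zaheer}, which computes $\rho(\sum_i\Phi(x_i))$ for two networks $\Phi$ and $\rho$. The main theorem of \citet[Section 3.1]{shlsd} bounds the sizes of these networks in terms of a covering number of the domain modulo permutations. It shows that Deep Sets attains the rate above up to a logarithm. Their rates for Sumformers, Transformers, frame averaging and bi-Lipschitz models all rest on this theorem. Our aim is to prove it briefly and from first principles.

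\subsection{Main Results}

We keep the plan of \citet{shlsd}. An invariant function is nearly determined by the histogram of its input on a fine grid. The number of histograms that occur is at most a covering number $M$, so it suffices to store $M$ function values. Histograms jump at the walls of the grid, so several shifted grids are needed. We simplify each of the three stages that turn this plan into a network.

\textbf{First stage: encoding a histogram.} We give each cell a random integer code and add up the codes of the points. The sum identifies the histogram among the $M$ that occur, and it has only $O(\log(nM))$ bits. It can serve directly as the key under which a value is stored, so the histogram is never decoded.

\textbf{Second stage: storing the values.} Values at integer keys are interpolated by an alternating sum of ReLUs of slope one. This sum is stable under small changes of its thresholds, so we can use points on an orbit of the tent map as the thresholds. No digits are recovered and no keys are matched. This replaces the memorization theorem by Lemma \ref{lem:interp}, which we prove in full.

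\textbf{Third stage: combining the grids.} We subtract a penalty from the prediction of any grid whose walls meet the input, and take the maximum. One unpenalized grid is then enough, whereas a median needs a majority of good grids.

The outcome is Theorem \ref{thm:main}. Table \ref{tab} compares the two constructions.

\begin{table}[ht]
\centering\small
\caption{\it The two constructions. Here $N=2dn+1$, the grids have mesh $1/m$, and $M$ is the covering number. The middle column gives the sizes reached in the original proof.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
 & \citet{shlsd} & Theorem \ref{thm:main}\\ \hline
Hidden layers of $\Phi$ & four & two\\ \hline
Last hidden width of $\Phi$ & $N(m+1)^d$ & $N(m+1)^{d-1}$\\ \hline
Digit extraction & cited, depth $O((m+1)^d)$ & none\\ \hline
Storing $M$ values & cited, width $12$ per grid & Lemma \ref{lem:interp}, width $5$ per grid\\ \hline
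Combining the grids & cited median, depth $O(\log^2N)$ & maximum, depth $\le\log N$\\ \hline
\end{tabular}
\end{table}

\textbf{Discussion and Future Work.} Two widths in the printed statement of \citet{shlsd} lack a factor $N$ that is present in their proof, and taken literally that statement is false (Proposition \ref{prop:width}). We recover their theorem, for all values of the parameters, with the widths given in their proof. Section \ref{sec:main} also compares our result with the printed widths.

Our inner network does not depend on the target function, but unlike theirs it depends on the domain. Both proofs use weights of unrestricted size and precision. It would be interesting to find an equally short argument for smoothness of higher order.

\subsection{Related Work}

\paragraph{Approximation rates for permutation invariant models}
Universality of Deep Sets is due to \citet{zaheer}, and \citet{han} obtained rates from a grid construction with general features. We know of no proof of the theorem considered here besides that of \citet{shlsd}. From them we take the histograms on shifted grids and the way of counting these by a covering number.

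\paragraph{Memorization}
\citet{vardi} showed that constant width and depth roughly $\sqrt M$ suffice to memorize $M$ separated points. \citet{nagler} and \citet{yang} allow flexible width and depth, and the former apply this to sets of low Minkowski dimension. The order of depth in Lemma \ref{lem:interp} already follows from \citet{yang}, so our contribution there is the proof. These works split the data into groups, pack each group into weights, and recover keys and labels by bit extraction, a technique going back to \citet{bartlett}. We retain the splitting into groups. The tent map appears in \citet{telgarsky}, and \citet{vardi} use it to extract bits. That one chaotic orbit can approximately follow any list of numbers is a standard fact, which \citet{piantadosi} used to fit data with a single parameter. Lemma \ref{lem:hash} is the usual argument for universal hashing and identity testing \citep{carter,schwartz}. It plays the role of the random projection in \citet{park} and \citet{vardi}, but we apply the cell codes before the summation.

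\paragraph{Shifted grids}
Shifted families of separated cubes come from the superposition theorem of \citet{kolmogorov} and its extension by \citet{ostrand}. Medians of several approximants are used to obtain uniform bounds by \citet{lu}, \citet{siegel} and \citet{hong}. Our penalized maximum is in the spirit of the extension formula of \citet{mcshane}.

\subsection{Paper Structure}
Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} states the theorem and contains its entire proof. The appendix proves Proposition \ref{prop:width}, on which nothing else depends.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $d,n\geq1$, $[n]=\{1,\dots,n\}$, $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. Logarithms are to base $2$. A point $x\in\Omega$ has coordinates $x^1,\dots,x^d$, so that $X=(x_1,\dots,x_n)\in\Omega^n$ has $dn$ entries $x_i^\nu$.

\textbf{Invariance.} For a partition $P=\{P_1,\dots,P_k\}$ of $[n]$, let $S_P$ be the group of permutations that preserve every block. It acts on $\Omega^n$ by reordering the points. A function $f$ is $S_P$-invariant if $f(\pi X)=f(X)$ for all $\pi\in S_P$ and all $X$.

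\textbf{Regularity.} The modulus of continuity $\omega(f,t)$ is the supremum of $|f(X)-f(Y)|$ over $X,Y\in\Omega^n$ with $\|X-Y\|_\infty\le t$.

\textbf{Covering Number.} For $K\subset\Omega^n$, let $N_r(K)$ be the least number of closed $\ell_\infty$-balls of radius $r$ whose union meets the $S_P$-orbit of every point of $K$. Requiring open balls, or centers in $K$, can only increase this number, so our bounds hold under those conventions too.

\textbf{ReLU Networks.} A network alternates affine maps with coordinatewise applications of $\sigma$. Its depth is the number of hidden layers, and its width is the size of the largest one. Our inputs always range over a compact set, so one neuron can carry a number $u$ through a layer, as $u=\sigma(u+c)-c$ for large $c$. Networks can therefore be padded to a greater depth and run in parallel. We also use two standard devices \citep[see][]{devore}.
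\begin{itemize}
\item[(N1)] The pair $\bigl(z,\ c_0+\sum_{l=1}^Lc_l\sigma(z-t_l)\bigr)$ is computed in width $3$ and depth $L$. Layer $l$ holds $z$, $\sigma(z-t_l)$ and the sum of the earlier terms.
\item[(N2)] The maximum of $Q$ numbers is computed in width $Q$ and depth $\lceil\log Q\rceil$. Each layer pairs up the remaining numbers and uses $\max\{u,v\}=u+\sigma(v-u)$.
\end{itemize}

\section{Approximation Rates for the Deep Sets Model}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $P=\{P_1,\dots,P_k\}$ be a partition of $[n]$, let $f:\Omega^n\to\RR$ be $S_P$-invariant, and let $K\subset\Omega^n$ be nonempty and $S_P$-invariant. For an integer $m\ge1$ put
\[
N=2dn+1,\qquad r=\frac1{2mN},\qquad M=N_r(K).
\]
There are ReLU networks $\Phi:\RR^d\to\RR^N$ and $\rho:\RR^{N\times k}\to\RR$ such that
\begin{equation}\label{eq:main}
\left|f(X)-\rho\Bigl(\sum_{i\in P_1}\Phi(x_i),\dots,\sum_{i\in P_k}\Phi(x_i)\Bigr)\right|\le2\,\omega\Bigl(f,\frac1{2m}\Bigr)\qquad\text{for all }X\in K,
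\end{equation}
and whose sizes are as follows.
\begin{itemize}
\item $\Phi$ has two hidden layers, of widths at most $2dm(dn+1)$ and $N(m+1)^{d-1}$.
\item $\rho$ has width at most $6(dn+1)$ and depth at most $28\sqrt{M\log(2mnM)}+\log N$.
\end{itemize}
\end{theorem}

\citet{shlsd} obtain \eqref{eq:main} with the same $N$, $r$ and $M$. The $\Phi$ they construct has three hidden layers of width $2dN(m+1)$ and a fourth of width $N(m+1)^d$. Their $\rho$ has an initial block of $C(m+1)^d$ layers of width $C(n+1)N$, and then at most
\[
C\max\Bigl\{\sqrt{M\log[n(2m+1)M]},\ \log^2N\Bigr\}
\]
layers of width $12N$, with $C$ an absolute constant. Our networks fit inside these. For $\Phi$, carry the first hidden layer through two more layers. For $\rho$, let the initial block carry the at most $6(dn+1)$ affine functions that enter our first hidden layer. Thus Theorem \ref{thm:main} implies their theorem.

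Their printed statement has $(m+1)^d$ and $C(n+1)$ in place of $N(m+1)^d$ and $C(n+1)N$. These are the widths of just one of their $N$ parallel subnetworks. Our $\Phi$ meets even the printed width $(m+1)^d$ once $m\ge2dn$. For smaller $m$ we do not claim that width, and their proof does not give it. Our $\rho$ meets the printed description if the initial block is allowed to be empty. A nonempty block of width $C(n+1)$ is impossible in general, as the next proposition shows when $d>3C$.

\begin{prop}[Proof in appendix]\label{prop:width}
Let $n=2$, $P=\{[2]\}$, $K=\Omega^2$, $m\ge5$ and $f(x_1,x_2)=\|x_1-x_2\|_\infty$. If the first hidden layer of $\rho$ has fewer than $d$ neurons, then \eqref{eq:main} fails for every continuous $\Phi$.
\end{prop}

The rate for H\"older functions follows by counting parameters.

\begin{cor}
Let $P=\{[n]\}$ and $0<\alpha,\epsilon\le1$. Suppose that $\omega(f,t)\le t^\alpha$ and $N_t(K)\le C_1t^{-D}$ for $0<t\le1$, where $D\ge2d$. Then a Deep Sets model with at most $C\epsilon^{-D/(2\alpha)}\sqrt{1+|\log\epsilon|}$ parameters approximates $f$ on $K$ to within $\epsilon$. Here $C=C(d,n,D,C_1,\alpha)$.
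\end{cor}

Indeed, take $m=\lceil(2/\epsilon)^{1/\alpha}\rceil$. Then $\Phi$ has $O(m^d)$ parameters and $\rho$ has $O(m^{D/2}\sqrt{\log m})$. The corresponding corollary of \citet{shlsd} assumes $D\ge2d+2$ and has a full logarithmic factor.

We prove Theorem \ref{thm:main} after two lemmas.

\subsection{Preliminaries I: Hashing}

\begin{lem}\label{lem:hash}
Let $\mathcal S$ be a set of at most $M$ real matrices of the same shape, where $M\ge1$ is an integer. There are vectors $a,h$ with entries in $[M^2]$ such that $\tau\mapsto a^\top\tau h$ is injective on $\mathcal S$.
\end{lem}

\begin{proof}
Choose all entries independently and uniformly. A nonzero linear form in such entries vanishes with probability at most $M^{-2}$. So for $\tau\ne\tau'$ the vector $(\tau-\tau')h$ is zero with probability at most $M^{-2}$, and when it is nonzero it is orthogonal to $a$ with probability at most $M^{-2}$. Hence some pair collides with probability at most $\binom M2\cdot2M^{-2}<1$.
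\end{proof}

\subsection{Preliminaries II: Interpolation and the Tent Map}

\begin{lem}\label{lem:interp}
Let $R\ge2$ be an integer, let $Z\subset[R]$ have at most $M$ elements, and let $y:Z\to[0,1]$. There is a ReLU network $g$ of width at most $5$ and depth at most $14\sqrt{M\log R}$ with $|g(z)-y(z)|\le1/R$ for all $z\in Z$.
\end{lem}

\begin{proof}
We may assume $|Z|=M$. Consider a subset $A=\{z_1<\dots<z_s\}$ of $Z$, and put $y_j=y(z_j)$ and $y_0=0$. For an integer $z$, the difference
\[
\sigma(z-z_j+y_j)-\sigma(z-z_j+y_{j-1})
\]
equals $y_j-y_{j-1}$ if $z\ge z_j$, and $0$ otherwise. Summing over $j$ gives thresholds $t_l\in[0,R]$, depending on $A$, with
\begin{equation}\label{eq:exact}
y(z)=\sum_{l=0}^{2s-1}(-1)^l\sigma(z-t_l)\qquad(z\in A).
\end{equation}
The same holds when $|A|<s$, on setting the unused thresholds equal to $R$.

Let $b=\lceil\log(2R^3)\rceil\le5\log R$. It suffices to reach depth $6\sqrt{Mb}$. If $M\le b$, take $A=Z$ in \eqref{eq:exact}; then (N1) gives depth $2M\le2\sqrt{Mb}$. Otherwise let $s=\lceil\sqrt{M/b}\,\rceil\le2\sqrt{M/b}$, and split $Z$ into $\lceil M/s\rceil$ groups of at most $s$ consecutive elements.

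We store the thresholds of each group $A$ in a single number. The tent map $T(u)=2\sigma(u)-4\sigma(u-\frac12)$ sends each half of $[0,1]$ affinely onto $[0,1]$. So its iterate $T^b$ sends each closed dyadic subinterval of length $2^{-b}$ onto $[0,1]$. Let $I_l$ be such an interval containing $t_l/R$. Pick $u_{2s-1}\in I_{2s-1}$ and, working backwards, pick $u_l\in I_l$ with $T^b(u_l)=u_{l+1}$. Then $w_A=u_0$ satisfies
\begin{equation}\label{eq:orbit}
|R\,T^{lb}(w_A)-t_l|\le R\,2^{-b}\qquad(0\le l<2s).
\end{equation}

Let $w:\RR\to[0,1]$ be the continuous function that equals $w_A$ on the convex hull of each group $A$, is linear between consecutive groups, and is constant on the two remaining half-lines. Define
\[
g(z)=\sum_{l=0}^{2s-1}(-1)^l\sigma\bigl(z-R\,T^{lb}(w(z))\bigr)\qquad(0\le z\le R).
\]
By \eqref{eq:exact}, \eqref{eq:orbit} and $s\le M\le R$, the error on $Z$ is at most $2sR\,2^{-b}\le1/R$.

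The function $w$ has at most $2M/s\le2\sqrt{Mb}$ breakpoints, so (N1) computes $(z,w(z))$ in at most that many layers. Starting from $u=w(z)$, we then apply $T$ once per layer, for $2sb\le4\sqrt{Mb}$ layers. Each of these layers has five neurons, which hold $z$, $\sigma(u)$, $\sigma(u-\frac12)$, $\sigma(z-Ru)$ and a running sum. At every $b$-th step, starting with the first, $\sigma(z-Ru)$ is added to the sum with its sign. This computes $g$ in total depth at most $6\sqrt{Mb}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\omega=\omega(f,\frac1{2m})$. Cutting a segment into $2m$ equal steps shows that any two values of $f$ differ by at most $2m\omega$. The theorem is trivial if $\omega$ is $0$ or $\infty$. Otherwise replace $f$ by $(f-\inf f)/(2m\omega)$, a change that the output layer of $\rho$ can undo. Now $0\le f\le1$ and $\omega=\frac1{2m}$, and we must achieve error $1/m$.

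\medskip\noindent\textbf{Step 1: grids and penalties.}
Let $Q=dn+1$, so that $N=2Q-1>Q$. Since $2r<\frac1{mQ}$, the \emph{walls}
\[
\Bigl[\frac l{mQ},\ \frac l{mQ}+2r\Bigr],\qquad l=0,\dots,mQ-1,
\]
are disjoint subintervals of $[0,1]$. Give wall $l$ the \emph{color} $q=l\bmod Q\in\{0,\dots,Q-1\}$. Removing the $m$ walls of color $q$ from $[0,1]$ leaves at most $m+1$ intervals, which we call \emph{$q$-intervals}. They have length at most $1/m$, and points in different $q$-intervals are more than $2r$ apart. A \emph{$q$-cell} is a product of $d$ such intervals. Call $X\in\Omega^n$ \emph{$q$-good} if every $x_i$ lies in a $q$-cell.

Let $\beta_q:[0,1]\to[0,1]$ be the continuous function that is $1$ on the walls of color $q$, is $0$ on the other walls, is linear between consecutive walls, and is constant after the last wall. Then $\sum_q\beta_q=1$. Put
\[
B_q(x)=\sum_{\nu=1}^d\beta_q(x^\nu),\qquad p_q(X)=\sigma\Bigl(Q\sum_{i=1}^nB_q(x_i)-dn\Bigr).
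\]
The $Q$ arguments of $\sigma$ here add up to zero, so one of them is nonpositive. If an entry of $X$ lies in a wall of color $q$, the argument for that color is at least $Q-dn=1$. Thus, for every $X\in\Omega^n$,
\begin{equation}\label{eq:penalty}
p_q(X)=0\ \text{ for some }q,\qquad\text{and}\qquad p_q(X)\ge1\ \text{ whenever $X$ is not $q$-good.}
\end{equation}

\medskip\noindent\textbf{Step 2: approximation on one grid.}
Fix $q$. The \emph{histogram} $\tau_q(X)$ of a $q$-good $X$ is the matrix whose $(j,c)$ entry counts the indices $i\in P_j$ with $x_i$ in the $q$-cell $c$. It is $S_P$-invariant. Two $q$-good inputs in the same ball of radius $r$ have the same histogram, since corresponding entries differ by at most $2r$. So the $q$-good points of $K$ have at most $M$ histograms. By Lemma \ref{lem:hash}, there are vectors $a_q,h_q$ with entries in $[M^2]$ such that these histograms have distinct \emph{keys} $a_q^\top\tau h_q$. The entries of a histogram sum to $n$, so the keys lie in $[R]$ for $R=2mnM^4$.

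Let $\bar X$ arise from $X$ by moving each point to the center of its $q$-cell. Then $|f(X)-f(\bar X)|\le\omega=\frac1{2m}$. The histogram determines $\bar X$ up to $S_P$, so for $q$-good $X\in K$ the value $f(\bar X)$ depends only on the key. Lemma \ref{lem:interp} gives a network $g_q$ that reproduces these values to within $1/R\le\frac1{2m}$. Hence
\begin{equation}\label{eq:good}
\bigl|f(X)-g_q\bigl(a_q^\top\tau_q(X)h_q\bigr)\bigr|\le\frac1m\qquad\text{for all $q$-good }X\in K.
\end{equation}
Since $R\le(2mnM)^4$, the depth of $g_q$ is at most $28\sqrt{M\log(2mnM)}$.

\medskip\noindent\textbf{Step 3: the network $\Phi$.}
The first hidden layer consists of the $2dmQ$ neurons $\sigma(x^\nu-e)$, where $\nu\in[d]$ and $e$ runs over the endpoints of the walls, one of which is $0$. If $\psi$ is continuous and piecewise linear on $[0,1]$, with breakpoints only at these endpoints, then $\psi(x^\nu)$ is an affine function of this layer. Each $\beta_q$ is such a function. For a fixed $q$, such a function can also take any prescribed constant values on the $q$-intervals.

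For each color $q$ and each choice of $q$-intervals $I_1,\dots,I_{d-1}$, the second hidden layer has a neuron
\[
\sigma\bigl(\psi_1(x^1)+\dots+\psi_d(x^d)\bigr).
\]
Here $\psi_d$ equals $h_q(I_1\times\dots\times I_{d-1}\times I)$ on each $q$-interval $I$. For $\nu<d$, the function $\psi_\nu$ equals $0$ on $I_\nu$ and $-M^2$ on the other $q$-intervals. On a $q$-cell $c$, this neuron equals $h_q(c)$ if the first $d-1$ factors of $c$ are $I_1,\dots,I_{d-1}$, and it vanishes otherwise. So the sum $H_q$ of the neurons of color $q$ equals $h_q(c)$ on every $q$-cell $c$. With $Q-1$ further neurons for the nonnegative functions $B_1,\dots,B_{Q-1}$, the second layer has width at most $N(m+1)^{d-1}$. Set
\[
\Phi=(H_0,\dots,H_{Q-1},B_1,\dots,B_{Q-1}),
\]
which has $2Q-1=N$ coordinates.

\medskip\noindent\textbf{Step 4: the network $\rho$.}
The numbers
\[
z_q(X)=\sum_{j=1}^ka_q(j)\sum_{i\in P_j}H_q(x_i)\qquad\text{and}\qquad\sum_{i=1}^nB_q(x_i)\qquad(0\le q<Q)
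\]
are affine functions of the input of $\rho$. For $q=0$ this uses $B_0=d-B_1-\dots-B_{Q-1}$. If $X$ is $q$-good, then $z_q(X)=a_q^\top\tau_q(X)h_q$. Let $\Lambda\ge0$ be an upper bound for all the continuous functions $g_q\circ z_q$ on $\Omega^n$, and let $\rho$ compute
\[
F(X)=\max_{0\le q<Q}\bigl\{g_q(z_q(X))-\Lambda\,p_q(X)\bigr\}.
\]
To do so, run the networks $g_q$ in parallel, each with one extra neuron per layer holding $p_q$, and finish with (N2). The width is at most $6Q$. The depth is as stated, because $\lceil\log Q\rceil\le\log(2Q-1)=\log N$.

Finally, let $X\in K$. If $X$ is $q$-good, the $q$-th term of the maximum is at most $f(X)+1/m$, by \eqref{eq:good}. If it is not, that term is at most $0\le f(X)$, by \eqref{eq:penalty}. Also by \eqref{eq:penalty}, some color $q$ has $p_q(X)=0$, and $X$ is then $q$-good. The term for this color is at least $f(X)-1/m$. Therefore $|F(X)-f(X)|\le1/m$. \qed

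\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:width}]
The Borsuk--Ulam theorem \citep{borsuk} states that every continuous map $S^{d-1}\to\RR^{d-1}$ takes the same value at some pair of antipodal points. Radial projection from the center of $\Omega$ identifies $\partial\Omega$ with $S^{d-1}$, and the antipode of $x$ becomes $x'=(1,\dots,1)-x$.

Let $W$ be the weight matrix of the first hidden layer of $\rho$. It has fewer than $d$ rows, so $W\Phi(x)=W\Phi(x')$ for some $x\in\partial\Omega$. The model then has the same output at $(x,x)$ and at $(x',x)$. But $f(x,x)=0$ and $f(x',x)=1$, so the error at one of these inputs is at least $1/2$. This contradicts \eqref{eq:main}, whose right-hand side is at most $2/m<1/2$.
\end{proof}

\end{document}
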